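# How Often Does a Proportionally Fair Dispatch Exist? An Exact Law for Equal Demands and I.I.D. Rewards

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dispatch mechanisms for crowdsourcing pursue proportional fairness by maximizing a sum of logarithmic utilities. Tasks are indivisible, however, so a proportionally fair dispatch need not exist. We ask how often it does, when $N$ platforms have equal demands, $M$ workers have arbitrary capacities, and mean rewards are i.i.d. with a bounded density that has a positive limit at the largest reward. We prove an exact formula for this probability in every finite market. In large markets with bounded capacities and converging load and capacity mix, it tends to an explicit constant strictly between 0 and 1. For uniform rewards on $(0,1]$ and $N=M$ unit-capacity workers, the limit is $e^{-2(\zeta(2)-\zeta(3))}\approx0.412$. When such a large market is fully loaded, we further show that, with high probability, the utilities $\ln(1+\rho r)$ select the same dispatch for all $\rho>0$. That dispatch also maximizes the total reward, and it violates proportional fairness by only $\tilde{\mathcal O}(1/M)$.**

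## I. Introduction

When several crowdsourcing platforms recruit from one pool of workers, maximizing total reward may favor some platforms over others. The mechanism $Crowd^2$ of Chen *et al.* [1] addresses this with Kelly's proportional fairness [2]: no other feasible dispatch should yield a positive sum of relative gains. It replaces each reward $r$ by $\ln(1+\rho r)$, and Proposition 1 of [1] states that the resulting optimum is proportionally fair.

That statement rests on a first-order condition for convex feasible sets. Over a finite set, a proportionally fair point may be missing altogether [3]. A worst-case example does not tell us whether this is rare or typical. So we ask: *in a random market, how likely is a proportionally fair dispatch to exist, and does the logarithmic rule find it?* There are three difficulties.

First, the condition refers to itself. A fair dispatch must be optimal for weights that are the reciprocals of its own rewards.

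Second, the event is delicate. In a large market almost every platform is near its best reward, so the answer depends on the second-order term of the logarithm.

Third, changing $\rho$ perturbs the objective at this same order. Its effect is small only if terms cancel along long cycles of reassignments.

Earlier works leave the question open. Some [3], [4] treat proportional fairness in the worst case. Others [5]–[8] treat random utilities under different fairness notions. The rest [9]–[14] analyze random assignments and their prices for a fixed linear objective. To our knowledge, no nontrivial bound on this probability was known.

In this paper, we determine the probability for equal demands and i.i.d. rewards, under assumptions (A1)–(A3) below. A replacement argument turns it into a volume, which gives an exact identity (Theorem 1). For large markets with bounded capacities, the limit is $e^{-I/\theta}$, where $I$ is an explicit integral and $\theta$ is the reward density at its upper endpoint (Theorem 2).

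We then study the logarithmic rule in fully loaded large markets. With high probability its output does not depend on $\rho$ and equals the utilitarian optimum. The conclusion of [1, Proposition 1] therefore holds there with limiting probability exactly $e^{-I/\theta}$ (Theorem 3).

## II. System Model

### A. Motivating Case Study

Take two unit-capacity workers, and let both platforms value them at $1$ and $1/2$. From either dispatch, swapping gives relative changes $-1/2$ and $+1$. Their sum is positive, so no fair dispatch exists, and [1, Proposition 1] cannot hold on all instances.

### B. System Settings and Models

There are $N$ platforms, each with one task, and $M\ge2$ workers. A dispatch $x$ sends platform $n$ to worker $x_n$.

**(A1) Equal Demands.** All tasks have the same computation demand, so worker $m$ can run some number $k_m\ge1$ of them. We assume $\sum_mk_m\ge N$. A dispatch is *feasible* if it respects these capacities, and a worker with $k_m$ tasks is *full*. The market is *fully loaded* if $\sum_mk_m=N$.

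**(A2) Random Rewards.** The mean rewards $r_{n,m}$ are i.i.d. with a fixed bounded density $f$ on $(0,1]$, and $f(r)\to\theta>0$ as $r\uparrow1$. The upper endpoint 1 is only a normalization.

**(A3) Large Markets.** For asymptotic results, $M\to\infty$, all $k_m$ are at most a constant $K$, the fraction of workers with capacity $k$ tends to $\nu_k$, and $N/M\to\lambda>0$.

We write $a\sim b$ for $a=(1+o(1))b$, and $|z|$ for $\sum_m z_m$ when $z$ is a nonnegative vector. The notation $\tilde{\mathcal O}$ hides powers of $\ln M$. A quantity is *negligible* if it is $\mathcal O(M^{-A})$ for every $A$.

### C. Problem Formulation

**Definition 1 (Proportional Fairness [1], [2]).** A feasible dispatch $x$ is *fair* if
$$\mathrm{vio}(x):=\max_{x'\text{ feasible}}\ \sum_n\frac{r_{n,x'_n}-r_{n,x_n}}{r_{n,x_n}}=0 .$$

Our goal is to compute
$$P_{\rm fair}=\Pr(\text{a fair dispatch exists}).$$
This bounds the success probability of every dispatch algorithm, even one that knows all mean rewards.

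## III. Problem Transformation

### A. Fairness through Prices

Given prices $p\in\mathbb R^M$, call platform $n$ *content at* $m$ if $r_{n,j}\le r_{n,m}(1+p_j-p_m)$ for all $j$.

**Proposition 1.** *Almost surely, at most one dispatch is fair. A feasible $x$ is fair if and only if, for some $p$, every platform $n$ is content at $x_n$ and every non-full worker has the minimum price.*

*Proof.* See Appendix A, via linear programming duality. □

### B. Shares and Fair Shares

Consider one platform, with costs $\xi_j=-\ln r_{n,j}$. Define the *share* and the *fair share* of worker $m$ by
$$y_m(p)=\Pr(\xi_m+p_m\le\xi_j+p_j\ \ \forall j),\qquad F_m(p)=\Pr(n\text{ is content at }m).$$
We have $|y(p)|=1$, and $F(p)\le y(p)$ because $1+s\le e^s$.

Both $y_m$ and $F_m$ are continuous, and they are nondecreasing functions of the differences $p_j-p_m$. Exchanging two prices shows that
$$p_m\le p_j\ \Longrightarrow\ y_m(p)\ge y_j(p)\ \text{ and }\ F_m(p)\ge F_j(p).\tag{1}$$

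**Proposition 2.** *For each $z\in(0,\infty)^M$ there are prices $p$ and a number $Z(z)>0$ with $F(p)=Z(z)\,z$. Moreover,*
$$Z(z)=\max_q\min_m F_m(q)/z_m.\tag{2}$$

*Proof.* See Appendix A, via the KKM lemma. □

Thus $Z$ is homogeneous of degree $-1$, and $Z(z)\le1/|z|$.

**Running Example.** Let $N=M=2$, with unit capacities and uniform rewards on $(0,1]$. For $d=p_2-p_1\in[0,1)$,
$$F(p)=\Big(1-\frac1{2(1+d)},\ \frac{1-d}2\Big).$$
This curve and its mirror image bound the region $\{Z\ge1\}$, whose area is $3/4-(\ln2)/2$. By Lemma 1 below, this area is the probability that a given dispatch is fair. Hence $P_{\rm fair}=3/2-\ln2\approx0.807$.

### C. The Filling Process

Give each worker an independent rate-one Poisson process. Worker $m$ accepts its first $k_m$ arrivals and closes at the time $\Gamma_m$ of the last of them. Stop at the time $T$ of the $N$-th accepted arrival overall, and put
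$$W_m=\min(\Gamma_m,T),\qquad Y=W/|W|.$$
In a fully loaded market, $Y$ has the Dirichlet$(k_1,\dots,k_M)$ law.

Suppose the accepted arrivals occur at times $u_1,\dots,u_N$ and at workers $x_1,\dots,x_N$. Then $W=W(x,u)$, where
$$W_m(x,u)=\begin{cases}\max\{u_n:x_n=m\},& m\text{ full},\\ \max_nu_n,&\text{otherwise}.\end{cases}$$

### D. Ties

We also use shares for other i.i.d. costs $\xi_j\ge0$ of finite mean, with a bounded density $g$ satisfying $g(0+)=\theta$. Let $G$ be their distribution function, and let $\bar G=1-G$.

A *marked edge* $e=(\{i,j\},s)$ represents a platform whose minimum of $\xi_m+p_m$ equals $s$ and is attained at both $i$ and $j$. Define the measure
$$\omega(\{i,j\},ds)=g(s-p_i)\,g(s-p_j)\prod_{l\ne i,j}\bar G(s-p_l)\,ds .$$
Its mass on $\{i,j\}$ is $w_{ij}=\partial y_i/\partial p_j$, which is continuous in $p$. The *random marked tree at $p$* is the spanning tree on the workers with law proportional to $\prod_e\omega(de)$.

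A probability vector $y$ is *$B$-regular* if all its coordinates lie in $[M^{-B},(\ln M)^B/M]$ and at least half of them are at least $1/(BM)$.

## IV. Performance Analysis

Lemma 1 gives the exact identity in Theorem 1. Lemma 2 turns it into the limit in Theorem 2. Lemmas 3 and 4 control the dependence on $\rho$ in Theorem 3.

**Lemma 1 (Replacement).** *Assume (A1) and (A2). For every feasible $x$, with $u$ uniform on $(0,1)^N$,*
$$\Pr(x\text{ is fair})=\Pr\big(Z(W(x,u))\ge1\big).$$

*Proof.* See Appendix B, replacing one worker at a time. □

**Lemma 2 (Price Profile).** *Fix $B\ge1$ and put $\delta=(\ln M)^{B+2}/M$. As $M\to\infty$, the following hold uniformly over $i\ne j$ and over all $p$ for which $y=y(p)$ is $B$-regular.*

*(a) $\max p-\min p=o(\delta)$.*

*(b) There are numbers $H_i\sim y_i$ such that*
$$p_j-p_i\sim\frac1\theta\int_{H_j}^{H_i}\frac{dh}{\sum_l\min(h,H_l)}.$$

*(c) $w_{ij}\sim\theta\min(y_i,y_j)$, and $\omega(s>\min p+\delta)$ is negligible.*

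*(d) For $\xi=-\ln r$, up to a negligible additive error,*
$$y_i-F_i(p)\sim\frac\theta2\sum_j\min(y_i,y_j)(p_i-p_j)^2 .$$

*Parts (a)–(c) are also uniform over densities $g$ that have a common bound and tend uniformly to $\theta$ at $0+$.*

*Proof.* See Appendix C, via hazard rates. □

**Lemma 3 (Tree of Ties).** *In a fully loaded market with i.i.d. costs as in Section III-D, delete one platform. Let $V_i$ be the least cost of dispatching the others when worker $i$ loses one slot. Almost surely, at prices $V$, exactly $M-1$ platforms are tied between two workers, the others have a unique best worker, and the ties form a spanning tree. The unique optimum for $V_i$ sends untied platforms to their best workers and tied platforms to the endpoint farther from $i$. Moreover, $y(V)$ has the law of $Y$, and given $V$ the ties form the random marked tree at $V$.*

*Proof.* See Appendix D, adapting tools from [11]–[14] to capacities. □

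**Lemma 4 (Cancellation on Cycles).** *Let $y(p)$ be $B$-regular. Let $D$ be a bounded function on oriented marked edges that changes sign under reversal. Adding an edge $e$ to the random marked tree at $p$ creates one cycle; let $\ell$ be its length and $\oint D$ the sum of $D$ around it. Then*
$$\mathbb E\int\frac{|\oint D|}{\ell}\,\omega(de)\le\tilde{\mathcal O}(M^{1/4})\Big(\int D^2\,d\omega\Big)^{1/2}.$$

*Proof.* See Appendix E, via a Gram determinant and loop-erased walks. □

**Theorem 1 (Exact Probability).** *Under (A1) and (A2), in every finite market,*
$$P_{\rm fair}=\mathbb E\big[Z(Y)^N\big].$$

*Proof.* See Appendix F, using Lemma 1. □

For the limit, let $\Gamma$ have the Gamma$(k,1)$ law with probability $\nu_k$. Put $\sigma(a)=\mathbb E\min(\Gamma,a)$, and define $\tau\in(0,\infty]$ by $\sigma(\tau)=\lambda$.

**Theorem 2 (Limiting Probability).** *Under (A1)–(A3), $P_{\rm fair}\to e^{-I/\theta}$, where*
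$$I=\int_0^\tau\Big(2\ln\frac{\lambda}{\sigma(a)}-\ln^2\frac{\lambda}{\sigma(a)}\Big)\,da\ \in(0,\infty).$$
*For unit capacities,*
$$I=2\sum_{j\ge1}\lambda^j\Big(\frac1{j^2}-\frac1{j^3}\Big),$$
*which equals $2(\zeta(2)-\zeta(3))$ at $\lambda=1$. For a common capacity $k$ and $\lambda=k$, the constant $I$ tends to $1$ as $k\to\infty$.*

*Proof.* See Appendix G, using Theorem 1 and Lemma 2. □

**Theorem 3 (The Logarithmic Rule at Full Load).** *Assume (A1)–(A3) and $\sum_mk_m=N$. With probability $1-\tilde{\mathcal O}(M^{-1/4})$, a single feasible dispatch $x^*$ is the unique maximizer of each of*
$$\sum_nr_{n,x_n},\qquad\sum_n\ln r_{n,x_n},\qquad\sum_n\ln(1+\rho r_{n,x_n})\quad(\text{all }\rho>0),$$
*and $\mathrm{vio}(x^*)=\tilde{\mathcal O}(1/M)$. Consequently, the maximizer for $\rho$ is fair with probability tending to $e^{-I/\theta}$, even if $\rho$ is chosen after seeing the rewards.*

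*Proof.* See Appendix H, using Lemmas 2–4 and Theorem 2. □

**Remarks.** Theorems 1 and 2 remain true if each platform's rewards are multiplied by its own positive factor, since that factor cancels in Definition 1.

Some restriction on demands is necessary. Take $N/2$ distinct numbers, and for each of them create two platforms with that demand and two workers with that capacity. Working down from the largest number, feasibility forces $N/2$ separate copies of the running example. For uniform rewards, $P_{\rm fair}=(3/2-\ln2)^{N/2}\to0$.

With spare capacity, Theorem 2 bounds from above the probability that the rule with a finite $\rho$ is fair. We do not determine that probability.

## V. Numerical Results

Table I evaluates the closed form in Theorem 2; its entries are not simulations.

TABLE I: Limit of $P_{\rm fair}$ for unit capacities

| Load $\lambda$ | $I$ | Uniform on $(0,1]$, $\theta=1$ | Uniform on $[1/2,1]$, $\theta=2$ |
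|---|---|---|---|
| 1/4 | 0.0184 | 0.982 | 0.991 |
| 1/2 | 0.0901 | 0.914 | 0.956 |
| 3/4 | 0.2681 | 0.765 | 0.875 |
| 1 | 0.8858 | 0.412 | 0.642 |

**Effect of Load.** Idle workers make a fair dispatch more likely, but no fixed idle fraction drives the probability to 1.

**Effect of Capacity.** Large workers do not remove the obstruction. At full load and $\theta=1$, the limit approaches $1/e\approx0.368$ as the common capacity grows, which is below its value for unit capacities.

## VI. Related Work

### A. Proportional Fairness

Kelly [2] introduced the criterion for divisible bandwidth. Bertsimas *et al.* [4] bounded its efficiency loss on convex utility sets. Nicosia *et al.* [3] showed that, on general sets, a fair point may not exist and maximizes the product of utilities when it does. Chen *et al.* [1] applied the criterion to dispatch.

These works do not quantify existence in random instances.

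### B. Fair Division with Random Utilities

Dickerson *et al.* [5] began the asymptotic study of envy-freeness. Manurangsi and Suksompong [6] located the threshold for envy-free assignments at $M=eN$. Suksompong [7] uses "proportionally fair" for a different property, namely that each agent receives a $1/N$ fraction of its total value. Glazner and Leshem [8] study max-min fairness.

Kelly's criterion shows no such threshold under (A1)–(A3): its limiting probability is strictly between 0 and 1 at every load.

### C. Random Assignment

Aldous [9] proved the $\zeta(2)$ limit for the optimal cost. Wästlund [10] found the variance constant $4(\zeta(2)-\zeta(3))$. This is twice our $I$ for $N=M$ unit-capacity workers, and we have no direct explanation of the match. Mordant [11] proved a central limit theorem using dual prices and the matrix-tree theorem. Wu [12] used share coordinates and Dirichlet integrals to study envy-eliminating subsidies. Spanning trees formed by optimal assignments appear in [13], [14].

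Lemma 3 and the coordinates $y(p)$ belong to this line, and we do not claim their ideas as new. Our contribution is the identity for the self-referential fairness condition, its limit, and the stability in $\rho$.

## VII. Conclusion

For equal demands and i.i.d. rewards satisfying (A2), we expressed the probability of a proportionally fair dispatch exactly. In large markets satisfying (A3), it tends to an explicit constant strictly between 0 and 1. At full load, the logarithmic rule is almost fair with high probability, but it then returns the utilitarian optimum for every $\rho$.

## Appendix

### A. Proofs of Propositions 1 and 2

*Proposition 1.* Since $\ln s\le s-1$, a fair dispatch maximizes $\sum_n\ln r_{n,x_n}$, as noted in [3]. This maximizer is almost surely unique.

Next, $x$ is fair exactly when it solves the transportation problem with weights $r_{n,j}/r_{n,x_n}$. The transportation polytope is integral. By complementary slackness, $x$ is optimal exactly when some $p\ge0$ vanishes on non-full workers and makes each $x_n$ maximize $r_{n,j}/r_{n,x_n}-p_j$. Up to adding a constant to $p$, this is the stated condition. □

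*Proposition 2.* On the simplex $\{p\ge0:|p|=M\}$, let $Q_m$ be the closed set where $F_m(p)/z_m$ is smallest among the $M$ ratios. At a boundary point, the largest price exceeds the smallest by more than 1, so the most expensive worker has $F_m=0$. Thus every $p$ in the simplex lies in some $Q_m$ with $p_m>0$.

The Knaster–Kuratowski–Mazurkiewicz (KKM) lemma says that closed sets with this property have a common point $p$. There all ratios equal one number $Z(z)$. It is positive because a cheapest worker has $F_m\ge1/M$.

For any $q$, choose $m$ maximizing $q_m-p_m$. Then $q_j-q_m\le p_j-p_m$ for all $j$, so $F_m(q)\le F_m(p)=Z(z)z_m$. This proves (2). □

### B. Proof of Lemma 1

We combine a Lindeberg-type exchange with the lattice property of prices familiar from assignment games [15].

Call $A\subseteq\mathbb R^M$ an *$m$-set* if it is closed, is invariant under adding a constant to all prices, is preserved by raising coordinates other than $m$, and satisfies $p_m\le p_j+1$ for all $p\in A$ and all $j$. An $m$-set is closed under coordinatewise maxima: if $p_m\ge p'_m$, then $p\vee p'$ arises from $p$ by raising other coordinates.

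Take $u$ independent of the rewards, and define
$$A_m=\{p:\text{every }n\text{ with }x_n=m\text{ is content at }m\},$$
$$A'_m=\{p:F_m(p)\ge u_n\text{ whenever }x_n=m\}.$$
If $m$ is not full, intersect both sets with $\{p_m=\min p\}$. Both are $m$-sets, and sets of different workers are independent. For each fixed $p$,
$$\Pr(p\in A_m)=\Pr(p\in A'_m).\tag{3}$$
By Proposition 1, $x$ is fair exactly when $\bigcap_mA_m\neq\emptyset$.

**Exchanging one set.** Replace $A_m$ by $A'_m$ for $m=1,\dots,M$ in turn. At step $m$, condition on the current sets of the other workers. Let $Q$ be their intersection with $\{p_m=0\}$. It is closed, bounded above by 1, and closed under maxima.

If $Q$ is empty, the exchange changes nothing. Otherwise $Q$ has a greatest element $p^*$, obtained by maximizing the coordinate sum. An $m$-set meets $Q$ if and only if it contains $p^*$. By (3), the exchange preserves the probability of a nonempty intersection.

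**Identifying the final event.** If $p\in\bigcap_mA'_m$, then (1) gives $F(p)\ge W(x,u)$, so $Z(W)\ge1$.

Conversely, suppose $F(p)\ge W(x,u)$. If all workers are full, then $p\in\bigcap_mA'_m$. Otherwise let $m^*$ be the most expensive non-full worker, and raise every lower price to $p_{m^*}$. The fair shares of unchanged workers do not decrease. Each changed worker now has the same fair share as $m^*$, which is at least $\max_nu_n$. The new prices lie in every $A'_m$. □

### C. Proof of Lemma 2

**Part (a).** Order the prices as $p_1\le\dots\le p_M$, and let $c=\lceil M/2\rceil$. By (1), $y_c\ge1/(BM)$. Worker $M$ is chosen only if $\xi_j\ge p_M-p_c$ for all $j\le c$. Hence $M^{-B}\le\bar G(p_M-p_c)^c$, which gives $p_M-p_c=\mathcal O(\ln M/M)$.

Let $X=\min_{j\ne1,c}(\xi_j+p_j)-p_c$. For some $\delta_0=\mathcal O(\ln M/M)$ we have $\Pr(X>\delta_0)\le M^{-2}$. Therefore
$$\frac1{BM}\le y_c\le\Pr(\xi_c\le X)\le\|g\|_\infty\,\delta_0\Pr(X\ge0)+M^{-2},$$
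so $\Pr(X\ge0)=\Omega(1/\ln M)$. Also $y_1\ge G(p_c-p_1)\Pr(X\ge0)$. It follows that $p_c-p_1=\mathcal O((\ln M)^{B+1}/M)$.

**Parts (b) and (c).** Normalize $p_1=0$, and set
$$S(t)=\prod_l\bar G(t-p_l),\qquad H(t)=\theta\int_t^\delta S(s)\,ds,\qquad H_i=H(p_i).$$
For $t\ge\delta$, a product of at least $M-2$ factors of $S(t)$ is at most $\bar G(\delta/2)^{M-2}$, which is negligible. Thus the integrals defining $y_i$, $w_{ij}$ and $F_i$ may be cut at $\delta$.

The hazard rate $\eta=g/\bar G$ vanishes on the negative axis and is $\theta+o(1)$ on $(0,2\delta]$. Since $y_i\ge M^{-B}$, negligible errors can be absorbed, and
$$y_i\sim\int_{p_i}^\delta\eta(t-p_i)S(t)\,dt\sim H_i,\qquad w_{ij}\sim\theta H(\max(p_i,p_j))=\theta\min(H_i,H_j).$$
This proves (c). For $0\le t\le p_M$, we similarly have
$$S(t)=S(\delta)+\sum_l\int_t^\delta\eta(s-p_l)S(s)\,ds\sim\sum_l\min(H(t),H_l).\tag{4}$$
Substituting $h=H(t)$, with $dh=-\theta S(t)\,dt$, into $\int_{p_i}^{p_j}dt$ proves (b).

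**Part (d).** Put
$$\epsilon_j=(p_j-p_i)-\ln(1+p_j-p_i)\sim\tfrac12(p_j-p_i)^2.$$
A platform is content at $i$ exactly when $\xi_j+p_j\ge\xi_i+p_i+\epsilon_j$ for all $j$. Up to a negligible error,
$$y_i-F_i=\int_{p_i}^\delta\eta(t-p_i)S(t)\big(1-e^{-E(t)}\big)\,dt,\qquad E(t)=\sum_{j\ne i}\int_t^{t+\epsilon_j}\eta(s-p_j)\,ds.$$
Here $E(t)=\mathcal O(M\delta^2)=o(1)$, so $1-e^{-E(t)}\sim E(t)$. Up to factors $1+o(1)$, the contribution of $j$ lies between
$$\theta\epsilon_jH(\max(p_i,p_j))\quad\text{and}\quad\theta\epsilon_jH(\max(p_i,p_j-\epsilon_j)).$$
By (4), $|H'|/H=\mathcal O(M)$ on $[0,p_M]$. Since $M\epsilon_j=o(1)$, both bounds are $\sim\theta\epsilon_j\min(y_i,y_j)$. □

### D. Proof of Lemma 3

**Structure.** Assign the $N-1$ platforms fractionally at least cost, with worker $m$ receiving exactly $k_m-1/M$. Let $p$ be optimal dual prices, and join each platform to its best workers at $p$. Almost surely this bipartite graph has no cycle, since a cycle forces an alternating sum of costs to vanish. It is connected, since no nonempty proper set of workers receives an integer total.

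Suppose a platform has degree $d\ge2$. Deleting it leaves components with $M_1,\dots,M_d$ workers. By integrality, it sends $1-M_a/M$ to component $a$. These amounts sum to $d-1$, so $d=2$. The tied platforms therefore form a spanning tree on the workers. They supply $(M-1)/M$ to each worker, so worker $m$ has $k_m-1$ untied platforms.

Whenever prices $p$ have this pattern of best workers, orienting the tree away from $i$ gives the only dispatch that uses best workers alone and leaves one slot free at $i$. By duality, it is the unique optimum, and
$$V_i=\sum_n\min_j(\xi_{n,j}+p_j)-\sum_mk_mp_m+p_i.$$
Thus $V$ equals $p$ up to a constant, and different patterns are disjoint events.

**Law.** Fix a pattern and set $p_M=0$. The two tied costs on an edge $\{i,j\}$ are $s-p_i$ and $s-p_j$. The linear map from prices and marks to tied costs has determinant $\pm1$, as does the reduced incidence matrix of a tree. Integrating out all other costs leaves
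$$\prod_my_m(p)^{k_m-1}\prod_e\omega(de)\,dp.$$
Each tree arises from $(N-1)!/\prod_m(k_m-1)!$ patterns. This proves the conditional law of the tree, and shows that $p$ has density
$$\frac{(N-1)!}{\prod_m(k_m-1)!}\prod_my_m(p)^{k_m-1}\,\kappa(p),\qquad\kappa(p)=\sum_{\text{trees}}\ \prod_{\{i,j\}}w_{ij}.$$

By the matrix-tree theorem, $\kappa$ is the absolute Jacobian of $p\mapsto(y_1,\dots,y_{M-1})$. This map is injective where $\kappa>0$. Indeed, $y$ is the gradient of the concave function $\mathbb E\min_j(\xi_j+p_j)$, so its level sets are convex. Hence $y(V)$ has a density bounded by the Dirichlet density. Both integrate to 1, so they are equal. □

### E. Proof of Lemma 4

By the Cauchy–Schwarz inequality, it suffices to prove
$$\mathbb E\int\frac{(\oint D)^2}{\ell}\,d\omega\le\int D^2\,d\omega,\qquad\mathbb E\int\frac{d\omega}{\ell}=\tilde{\mathcal O}(\sqrt M).\tag{5}$$

**First bound.** This is a second-order form of the determinant identities of Forman and Kenyon [16], [17], which we prove directly. Let $b(e)\in\mathbb R^{M-1}$ be the signed incidence vector of $e$ with its last coordinate removed. The determinant with rows $(b(e_a),D(e_a))$, $a=1,\dots,M$, is $\pm\oint D$ if these edges connect all workers, and is zero otherwise.

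Let $\Sigma=\int(b,D)(b,D)^{\mathsf T}d\omega$. The integral Cauchy–Binet formula gives
$$\det\Sigma=\frac1{M!}\int_{\rm connected}\Big(\oint D\Big)^2d\omega^{\otimes M}=\kappa\,\mathbb E\int\frac{(\oint D)^2}{\ell}\,d\omega.$$
The last equality holds because exactly $\ell$ of the $M$ edges can be deleted to leave a tree. The block $\int bb^{\mathsf T}d\omega$ has determinant $\kappa$. Since $\Sigma$ is positive semidefinite, $\det\Sigma\le\kappa\int D^2d\omega$.

**Second bound.** By Lemma 2(c) and regularity, $\sum_lw_{ul}=\Theta(\min(My_u,1))$. So, for some $\Lambda=\tilde{\mathcal O}(1)$, the random walk $\pi(u,v)=w_{uv}/\sum_lw_{ul}$ satisfies
$$y_v/\Lambda\le\pi(u,v)\le\Lambda/M\qquad(u\ne v).$$

The tree path from $i$ to $j$ is distributed as the loop erasure of this walk, started at $i$ and stopped at $j$ [18]. It can be grown as follows [19]. Given the current path $\gamma$ with tip $v$, choose the next vertex $u$ with probability proportional to $\pi(v,u)\phi(u)$. Here $\phi(u)$ is the probability that the walk from $u$ hits $j$ before $\gamma$.

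Suppose $\gamma$ has $l\le\sqrt M$ vertices. A step from outside $\gamma\cup\{j\}$ enters that set with probability at most $2l\Lambda/M$, and enters $j$ with probability at least $y_j/\Lambda$. Thus $\phi\ge My_j/(2l\Lambda^2)$ off $\gamma$. For large $M$, $\pi(v,\cdot)$ puts mass at least $1/2$ off $\gamma$. Hence
$$\Pr(\mathrm{dist}(i,j)=l)\le\frac{4l\Lambda^3}{M^2y_j}.$$
Since $\ell=1+\mathrm{dist}(i,j)$ and $w_{ij}=\mathcal O(y_j)$, we obtain
$$w_{ij}\,\mathbb E[1/\ell]=\mathcal O\big(\Lambda^3M^{-3/2}+y_jM^{-1/2}\big).$$
Summing over pairs proves (5). □

### F. Proof of Theorem 1

By Proposition 1 and Lemma 1,
$$P_{\rm fair}=\sum_{x\text{ feasible}}\mathrm{Vol}\{u\in(0,\infty)^N:Z(W(x,u))\ge1\}.$$
No upper limit on $u$ is needed, since $Z(W)\ge1$ forces $|W|\le1$.

For positive functions $a(u)$ and $b(u)$ that are homogeneous of degree one, polar coordinates give
$$\mathrm{Vol}\{a\le1\}=\frac1{N!}\int e^{-b}(b/a)^N\,du.$$
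Taking $a=1/Z(W)$ and $b=|W|$, we get
$$P_{\rm fair}=\sum_{x\text{ feasible}}\int\frac{e^{-|W(x,u)|}}{N!}\,Z\Big(\frac{W}{|W|}\Big)^Ndu.$$
Label the accepted arrivals of the filling process in uniformly random order. Their workers and times then have density $e^{-|W(x,u)|}/N!$, because $|W|$ is the total time for which workers are open. The right-hand side is therefore $\mathbb E[Z(Y)^N]$. □

### G. Proof of Theorem 2

**Regularity.** The total open times between successive accepted arrivals are independent unit exponentials, so $|W|$ has the Gamma$(N,1)$ law. Outside an event of probability $\mathcal O(M^{-10})$, we have $N/2\le|W|\le2N$, all $\Gamma_m$ lie in $[M^{-11},\ln^2M]$, and at least half of them exceed $1/2$. Also $T\ge|W|/M$. So, for a fixed $B$,
$$\Pr(Y\text{ is not }B\text{-regular})=\mathcal O(M^{-10}).\tag{6}$$

**Expanding $Z$.** Let $Y$ be $B$-regular. The convex function $Y\cdot q-\mathbb E\min_j(\xi_j+q_j)$ is invariant under adding constants to $q$, and it is at least $Y\cdot q-\min q-\mathbb E\xi_1$. It therefore has a minimizer $q$, at which $y(q)=Y$. By (2) and Lemma 2(a),(d),
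$$1-Z(Y)=\mathcal O\big((\ln M)^{2B+4}/M\big).$$

Now take $p$ with $F(p)=Z(Y)Y$. Since $y(p)\ge F(p)$ and $|y(p)|=1$,
$$Z(Y)Y_i\le y_i(p)\le Y_i+1-Z(Y).$$
Thus $y(p)$ is $(2B+5)$-regular for large $M$. Applying Lemma 2 at $p$ gives $H_i\sim y_i(p)\sim F_i(p)\sim Y_i$.

For a positive random variable $X$ with an independent copy $X'$, put $s(a)=\mathbb E\min(X,a)$ and
$$J(X)=\frac12\,\mathbb E\Big[\min(X,X')\Big(\int_X^{X'}\frac{da}{s(a)}\Big)^2\Big].\tag{7}$$
Let $X_M$ have the empirical law of $NH_1,\dots,NH_M$. We have $1-Z(Y)=\sum_i(y_i(p)-F_i(p))$. Substituting Lemma 2(b) into Lemma 2(d) yields
$$N(1-Z(Y))=(1+o(1))\,J(X_M)/\theta+o(1).\tag{8}$$

**Evaluating $J$.** Suppose $\mathbb EX^3<\infty$, and put $L(a)=\ln(\mathbb EX/s(a))\ge0$. Concavity of $s$ and the inequality $(x-a)^+\le x^3/a^2$ give
$$L(a)\le L(1)+\ln\frac1a\quad(a\le1),\qquad L(a)\le\frac{\mathbb EX^3}{a^2s(1)}\quad(a\ge1).\tag{9}$$
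Almost everywhere, $\Pr(X>b)=s'(b)$ and $\mathbb E[X;X<a]=s(a)-as'(a)$. Expanding the square in (7) gives
$$\begin{aligned}J(X)&=2\iint_{a<b}\frac{s(a)-as'(a)}{s(a)}\,\frac{s'(b)}{s(b)}\,da\,db\\&=2\int_0^\infty(1+aL')L\,da=\int_0^\infty(2L-L^2)\,da.\end{aligned}\tag{10}$$
The boundary terms $aL^2$ vanish by (9).

**Passing to the limit.** By the law of large numbers, $\sigma_M(a)=M^{-1}\sum_m\min(\Gamma_m,a)$ converges to $\sigma(a)$ in probability, uniformly on $[0,\infty]$. Moreover,
$$\frac1M\sum_m\min(W_m,a)=\min\big(\sigma_M(a),|W|/M\big).$$
Since $|W|/N\to1$ in probability and $H_i\sim Y_i$, the function $s$ of $X_M$ converges uniformly in probability to $\min(\sigma,\lambda)$. This is the function $s$ of $X=\min(\Gamma,\tau)$.

The third moment of $X_M$ is bounded in probability, because $W_m\le\Gamma_m$. So (9) and (10) give $J(X_M)\to J(X)=I$ in probability. The constant is finite by (9), and positive by (7) because $X$ is not constant. By (8), $Z(Y)^N\to e^{-I/\theta}$ in probability. Since $0<Z(Y)\le1$, Theorem 1 gives the limit.

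**Special cases.** For unit capacities, $\sigma(a)=1-e^{-a}$, so
$$I=\int_0^\lambda\Big(2\ln\frac\lambda v-\ln^2\frac\lambda v\Big)\frac{dv}{1-v}.$$
Expanding $1/(1-v)$ gives the stated series.

For a common capacity $k=\lambda$, the variable $X$ is Gamma$(k,1)$, and $s(a)\sim k$ when $a=k+\mathcal O(\sqrt k)$. As $k\to\infty$, the bracket in (7) therefore converges in law to the squared difference of two independent standard normal variables. Since $s(a)\ge\min(a,k)\Pr(X\ge k)$, the bracket is at most a constant times
$$\frac{(X-X')^2}{k}\max\Big(\frac{\min(X,X')}{k},\frac{k}{\min(X,X')}\Big).$$
This is bounded in $L^2$ for large $k$, so $I\to1$. □

### H. Proof of Theorem 3

**One family of objectives.** For $\beta\in[0,1]$, define the costs
$$h_\beta(r)=-\beta^{-1}\ln(1-\beta(1-r)),\qquad h_0(r)=1-r.$$
Minimizing total cost maximizes $\sum r$ at $\beta=0$, $\sum\ln r$ at $\beta=1$, and $\sum\ln(1+\rho r)$ at $\beta=\rho/(1+\rho)$.

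The cost $\xi=h_\beta(r)$ has density $g_\beta(\xi)=f(r)e^{-\beta\xi}$. Thus Lemma 2(a)–(c) and Lemmas 3 and 4 apply uniformly in $\beta$. The power series of $h_\beta$ gives $1-r\le\xi$ and $0\le\partial_\beta h_\beta(r)\le(1-r)^2/r$.

Write $\varphi_\beta(\xi)=\min(\partial_\beta h_\beta(r),M^3)$. Then $\varphi_\beta(\xi)\le2\xi^2$ for $\xi\le1/2$. The truncation has no effect on the event $\mathcal E$ that all rewards are at least $M^{-3}$, and $\Pr(\mathcal E)=1-\mathcal O(1/M)$.

**Counting switches.** Delete platform $n$, and let $V(\beta)$ be as in Lemma 3. Alternating sums of the remaining costs are analytic in $\beta$ and almost surely nonzero at $\beta=0$. So, outside finitely many exceptional $\beta$, the structure in Lemma 3 holds and $V$ is smooth.

Call $(n,\{i,j\},\beta)$ a *switch* if both $i$ and $j$ minimize $h_\beta(r_{n,m})+V_m(\beta)$. The exceptional values are independent of platform $n$'s rewards, so almost surely none of them carries a switch of $n$. Give a switch the weight $1/\ell$, where $\ell=1+\mathrm{dist}(i,j)$ in the tree of ties.

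Suppose two dispatches are optimal at some $\beta$. Each platform on which they differ gives a switch. By Lemma 3, the other differing platforms are exactly those on the corresponding tree path. So $\ell$ is the number of differing platforms, and these weights sum to 1. It therefore suffices to bound the expected total weight on $\mathcal E$.

**Expected weight.** Fix $n$ and $i<j$, and condition on all rewards except $r_{n,i}$. Put
$$v(\beta)=h_\beta(r_{n,j})+V_j(\beta)-V_i(\beta),\qquad\psi(\beta)=h_\beta^{-1}(v(\beta)).$$
A switch occurs exactly when $r_{n,i}=\psi(\beta)$ and $j$ is best among the workers other than $i$. The function $\psi$ is piecewise smooth. By the one-dimensional change of variables formula, solutions of $r_{n,i}=\psi(\beta)$ have intensity
$$f(\psi)\,|\psi'|\,d\beta=g_\beta(v)\,\big|v'-(\partial_\beta h_\beta)(\psi)\big|\,d\beta.$$

Define $D(a\to b,s)=\varphi_\beta(s-V_b)-\varphi_\beta(s-V_a)$. By Lemma 3, on $\mathcal E$ the derivative $V_j'-V_i'$ is the sum of $D$ along the tree path from $j$ to $i$. Platform $n$ closes the cycle, so $v'-(\partial_\beta h_\beta)(\psi)=\oint D$.

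Now drop the indicator of $\mathcal E$, and average over the other rewards of platform $n$, with $s=h_\beta(r_{n,j})+V_j$. This produces exactly the measure $\omega$ at prices $V(\beta)$. Hence
$$\Pr(\mathcal E,\text{ some }\beta\text{ has two optima})\le N\int_0^1\mathbb E\int\frac{|\oint D|}{\ell}\,d\omega\,d\beta.\tag{11}$$

If $y(V)$ is $B$-regular, Lemma 2(c) gives $\int D^2d\omega=\mathcal O(M\delta^4)=\tilde{\mathcal O}(M^{-3})$. Given such a $V$, Lemma 4 bounds the inner expectation in (11) by $\tilde{\mathcal O}(M^{-5/4})$.

By Lemma 3 and (6), $y(V)$ is irregular with probability $\mathcal O(M^{-10})$. In that case we use $|\oint D|/\ell\le M^3$ and the bound $M^2\|f\|_\infty$ on the mass of $\omega$. Altogether, (11) is $\tilde{\mathcal O}(M^{-1/4})$. When the optimum is unique for every $\beta\in[0,1]$, continuity makes it a single dispatch $x^*$.

**Size of the violation.** Take $\beta=1$, delete any one platform, and let $p=V(1)$. By Lemma 3, the optimal dispatch $x^*$ sends every platform, including the deleted one, to a best worker at $p$. For a feasible $x'$, put $\Delta_n=p_{x'_n}-p_{x^*_n}$. Then $r_{n,x'_n}/r_{n,x^*_n}\le e^{\Delta_n}$, and $\sum_n\Delta_n=0$ because the market is fully loaded.

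When $y(p)$ is regular, $|\Delta_n|\le\delta$, so
$$\mathrm{vio}(x^*)\le\max_{x'}\sum_n\big(e^{\Delta_n}-1-\Delta_n\big)\le N\delta^2=\tilde{\mathcal O}(1/M).$$
Finally, a fair dispatch must be the maximizer of $\sum\ln r$. The last assertion therefore follows from Theorem 2. □
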